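# The attainment set of an e-convex set: a dimension inequality for the e-support function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The e-support function of an e-convex set $C\subset\mathbb R^n$ records which linear functions attain their suprema on $C$. We prove that, if $C$ is not closed, the topological dimensions of $\operatorname{cl}C\setminus C$ and of the set of attaining unit vectors add up to at least $n-2$, and we find all possible pairs of Hausdorff dimensions. We also give a version for several bounded sets and local versions for conjugates of e-convex functions, at interior points of their domains.

*Keywords:* Evenly convex set; E-support function; Topological dimension; Convex conjugation; Skeleton of a convex body

## 1. Introduction

Following Fenchel [4], one calls *evenly convex* (*e-convex*, for short) any intersection of open halfspaces of $\mathbb R^n$; see [8] for the geometry of these sets. Functions with an e-convex epigraph, also called *e-convex*, were studied in [15]. Martínez-Legaz and Vicente-Pérez [10] showed that an e-convex set $C$ is determined by its *e-support function* $\tau_C=(\sigma_C,\eta_C)$. Here $\sigma_C(u)=\sup\{\langle x,u\rangle: x\in C\}$, and $\eta_C(u)$ equals $1$ if this supremum is attained and $0$ otherwise.

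We ask how seldom $\eta_C$ can equal $1$ when only a small part of $\operatorname{cl}C$ is missing from $C$. Neither surface measure nor category gives a restriction: a polytope deprived of its vertices keeps almost all of its boundary, yet almost no linear function attains its supremum on it. There is, however, a restriction in terms of dimension. In Section 3 we will prove that every e-convex set which is not closed satisfies
$$\dim(\operatorname{cl}C\setminus C)+\dim\{u\in S^{n-1}:\eta_C(u)=1\}\geqslant n-2. \tag{1}$$
For bounded sets we will extend (1) to simultaneous attainment on several sets and prove a vanishing theorem for the cohomology of the set of attaining directions. We will also determine the possible pairs of Hausdorff dimensions, and the cases of equality among bounded full-dimensional semialgebraic sets. Section 4 contains local results for e-convex functions, at interior points of the domains of their conjugates. They lead to a description of the supports of area measures by means of attainment. The covering arguments on which all this rests are prepared in Section 2.

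When $\operatorname{cl}C$ is a ball, (1) is the Menger–Urysohn inequality for a subset of the sphere and its complement [7]. In general the correspondence between boundary points and normal vectors is multivalued in both directions, and that inequality does not apply. For polytopes our dimension estimates concern normal fans and belong to the circle of ideas of [5]. For general convex bodies, the closest results we know of deal with skeletons: Larman and Rogers [9] constructed paths in the $1$-skeleton, and Schneider [16] and Burton [3] bounded the Hausdorff measure of the $j$-skeleton from below. As an application we will show that the exposed $j$-skeleton has topological dimension at least $j$ near each of its points and no reduced rational Čech cohomology in degrees below $j$. Other properties of attainment sets, viewed as ranges of subdifferentials, are studied in [11].

We use the terminology of [14] and [17]. The closed unit ball is $B$, and $S^{n-1}$ is its boundary. We write $\operatorname{cl}$, $\operatorname{bd}$, $\operatorname{ri}$, $\operatorname{co}$ and $\operatorname{eco}$ for closure, boundary, relative interior, convex hull and e-convex hull. A *convex body* is a compact convex set with nonempty interior, and $N(K,x)$ is the normal cone of $K$ at $x$. For a nonempty convex set $C$ we put
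$$F_C(u):=\partial\sigma_C(u)=\{x\in\operatorname{cl}C:\langle x,u\rangle=\sigma_C(u)\}.$$
Topological dimension is denoted by $\dim$, with $\dim\emptyset=-1$, and Hausdorff dimension by $\dim_H$. Recall that the subdifferential of a proper lsc convex function $g$ has a closed graph, and that on $\operatorname{int}\operatorname{dom}g$ it is locally bounded and upper semicontinuous, with nonempty values.

## 2. Some covering properties of subdifferentials

We will use two classical theorems. Part (d) of the first is due to Morita [12], and its other parts can be found in [7]. The second is due to Rado [13].

**Theorem 1.** *Let $X\subset\mathbb R^n$ be nonempty and let $d$ be a positive integer.*

(a) *If $\dim X<d$, every finite relatively open cover of $X$ has a finite relatively open refinement in which no point belongs to more than $d$ sets.*

(b) *Every point of $X$ has arbitrarily small open neighborhoods $V$ in $\mathbb R^n$ with $\dim(X\cap\operatorname{bd}V)<\dim X$.*

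(c) *$\dim X<d$ if and only if $X$ is a union of $d$ sets of dimension at most $0$.*

(d) *$\dim(X\times\mathbb R^k)=\dim X+k$.*

(e) *$\dim X\leqslant\dim_HX$.*

**Theorem 2.** *Let $E_0,\dots,E_r$ be linear subspaces of $\mathbb R^n$ and $d_0,\dots,d_r$ nonnegative integers such that $\dim\sum_{i\in I}E_i\geqslant\sum_{i\in I}d_i$ for all $I\subset\{0,\dots,r\}$. Then one can choose $d_i$ vectors in each $E_i$ so that the whole system is linearly independent.*

**Definition 3.** A family of sets has *order at most $d$* if no point of $\mathbb R^n$ belongs to more than $d$ of them. An *$(\varepsilon,d)$-cover* of $X\subset\mathbb R^n$ is a finite family of open subsets of $\mathbb R^n$, of order at most $d$, which covers $X$ and whose members meet $X$ and have diameter less than $\varepsilon$.

**Proposition 4.** *A bounded set $X$ with $\dim X<d$ has an $(\varepsilon,d)$-cover for every $\varepsilon>0$.*

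**Proof.** If $X=\emptyset$, take the empty family. Otherwise Theorem 1(a) gives a finite cover $(V_j)$ of $X$ of order at most $d$ by nonempty relatively open sets, each contained in an open ball $B_j$ of diameter less than $\varepsilon$. With $\operatorname{dist}(x,\emptyset)=+\infty$, put
$$W_j:=\{x\in B_j:\operatorname{dist}(x,V_j)<\operatorname{dist}(x,X\setminus V_j)\}.$$
This set is open and contains $V_j$. If $x\in W_j$ for all $j\in J$, then every point of $X$ whose distance to $x$ is close enough to $\operatorname{dist}(x,X)$ lies in $V_j$ for all $j\in J$. Hence $J$ has at most $d$ elements. $\square$

Taking inverse images under a subdifferential may increase the order of a cover. The next proposition avoids this by means of the Moreau–Yosida approximation.

**Proposition 5.** *For $i=0,\dots,r$, let $g_i$ be a proper lsc convex function, $G_i$ an open set, and $\mathcal W_i$ a finite family of bounded open sets of order at most $d_i$. Let $\Sigma\subset\bigcap_i\operatorname{int}\operatorname{dom}g_i$ be compact. Assume that for every $u\in\Sigma$ there is an $i$ with $u\in G_i$ and $\partial g_i(u)\subset\bigcup\mathcal W_i$.*

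*Then there are compact sets $\Sigma_i\subset\Sigma\cap G_i$ with the following property. For every $\delta>0$ there are continuous functions $\varphi_{iW}:\Sigma\to[0,1]$, $W\in\mathcal W_i$, with $\sum_{i,W}\varphi_{iW}=1$, such that:*

(a) *for each $u$ and $i$, at most $d_i$ of the numbers $\varphi_{iW}(u)$ are positive;*

(b) *if $\varphi_{iW}(u)>0$, then $u\in\Sigma_i$ and there exist $u'$ with $\|u'-u\|<\delta$ and $x'\in\partial g_i(u')\cap W$.*

**Proof.** The sets
$$U_i:=\{u\in G_i\cap\operatorname{int}\operatorname{dom}g_i:\ \partial g_i(u)\subset\textstyle\bigcup\mathcal W_i\}$$
are open and cover $\Sigma$. Let $(\psi_i)$ be a partition of unity on $\Sigma$ with compact supports $\Sigma_i\subset U_i$.

Fix $i$. For $t>0$ the proximal map $J:=(\mathrm{id}+t\partial g_i)^{-1}$ is everywhere defined and nonexpansive [14, §31]. The continuous map $s(u):=(u-Ju)/t$ satisfies $s(u)\in\partial g_i(Ju)$. Since $J(u+tx)=u$ for $x\in\partial g_i(u)$, we have $\|Ju-u\|\leqslant t\|x\|$. So, if $t$ is small, $\|Ju-u\|<\delta$ and $Ju\in U_i$ for all $u\in\Sigma_i$. In particular $s(\Sigma_i)\subset\bigcup\mathcal W_i$. Define
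$$\varphi_{iW}(u):=\psi_i(u)\,\frac{\operatorname{dist}(s(u),\mathbb R^n\setminus W)}{\sum_{W'\in\mathcal W_i}\operatorname{dist}(s(u),\mathbb R^n\setminus W')}$$
on $\Sigma_i$, and $\varphi_{iW}:=0$ elsewhere. These functions are continuous and add up to $1$. As $\varphi_{iW}(u)>0$ implies $s(u)\in W$, both (a) and (b) hold, the latter with $u'=Ju$ and $x'=s(u)$. $\square$

As in the nerve constructions of Alexandroff and Kuratowski, we will use these functions to build maps with values in finitely many subspaces. The following standard fact will force one of the subspaces to be $\mathbb R^n$.

**Lemma 6.** *Let $V$ be a bounded open neighborhood of $0$ and let $v:\operatorname{bd}V\to\mathbb R^n$ be continuous, with $\langle v(y),y\rangle>0$ for all $y$. Then every $e\neq0$ is a positive multiple of a value of $v$.*

**Proof.** Otherwise the linear homotopies from $v$ to the identity and from $v$ to the constant $-e$ have no zeros on $\operatorname{bd}V$. This is impossible, since the Brouwer degrees at $0$ of these two maps on $V$ are $1$ and $0$. $\square$

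## 3. The attainment set of an e-convex set

**Definition 7.** The *attainment set* of a nonempty e-convex set $C$ is $A_C:=\{u\in S^{n-1}:\eta_C(u)=1\}$. We put $R_C:=\operatorname{cl}C\setminus C$ and call $d_C:=\dim R_C+1$ the *defect* of $C$.

**Remark 8.** One has $\eta_C(u)=0$ if and only if $F_C(u)\subset R_C$, and by e-convexity $R_C$ is the union of these faces. An arbitrary convex set $C$ lies in the same open halfspaces as $\operatorname{eco}C$, so both have the same e-support function. Our lower bounds therefore apply to convex sets in general, with $\operatorname{eco}C$ in place of $C$.

**Theorem 9.** *If $C\subset\mathbb R^n$ is e-convex and not closed, then $\dim R_C+\dim A_C\geqslant n-2$.*

**Proof.** Assume first that $K:=\operatorname{cl}C$ has nonempty interior and contains no line. We may suppose that $B\subset K$. By [14, Corollary 13.4.2], $\sigma_K$ is bounded above by some $\beta$ on a ball $e_0+2\alpha B$, $\alpha>0$. Hence $\langle x,e\rangle+\alpha\|x\|\leqslant\beta$ for $x\in K$ and $e\in e_0+\alpha B$. So there is a $T>2$ such that
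$$\langle x,e\rangle<0\qquad\text{if } x\in K,\ \|x\|\geqslant T-1,\ e\in e_0+\alpha B. \tag{2}$$

Let $V:=\{y:\operatorname{dist}(y,K\cap TB)<1\}$. For $y\in\operatorname{bd}V$, let $x=x(y)$ be the point of $K\cap TB$ nearest to $y$, and let $u=u(y):=y-x$. Both depend continuously on $y$, and $u$ is a unit normal to $K\cap TB$ at $x$. Thus $\langle x,u\rangle\geqslant1$ and $1\leqslant\|x\|\leqslant T$. If $\|x\|<T$, then $x\in F_C(u)$, so that $x\in R_C$ or $u\in A_C$.

Put $d_0:=\dim A_C+1$. Take a $(1/T,d_0)$-cover $\mathcal W_0$ of $A_C$, a $(1/T,d_C)$-cover $\mathcal W_1$ of $R_C\cap TB$, and points $c_{iW}\in W$ for $W\in\mathcal W_i$. The sets
$$\{y:u(y)\in W\}\ \ (W\in\mathcal W_0),\qquad\{y:x(y)\in W\}\ \ (W\in\mathcal W_1),\qquad\{y:\|x(y)\|>T-1\}$$
form an open cover of $\operatorname{bd}V$. With a subordinate partition of unity $(\varphi_{0W},\varphi_{1W},\varphi_\infty)$, define
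$$v(y):=\sum_{i,W}\varphi_{iW}(y)c_{iW}+\varphi_\infty(y)x(y).$$
Every vector $c$ occurring here with a positive weight is at distance less than $1/T$ from $x$ or from $u$. It follows that $\langle c,x\rangle>0$ and $\langle c,u\rangle>0$. Therefore $\langle v(y),x\rangle>0$ and $\langle v(y),y\rangle>0$.

By Lemma 6, each nonzero $e\in e_0+\alpha B$ is a positive multiple of some $v(y)$. Then $\langle x(y),e\rangle>0$, and (2) gives $\varphi_\infty(y)=0$. So $e$ lies in the span of at most $d_0+d_C$ of the vectors $c_{iW}$. Since finitely many proper subspaces cannot cover a ball, $d_0+d_C\geqslant n$, as required.

In the general case we may suppose that $0\in\operatorname{ri}C$. Let $L$ be the lineality space of $K$, $E:=\operatorname{span}K\cap L^\perp$ and $M:=(\operatorname{span}K)^\perp$. Every open halfspace containing $C$ is invariant under translation by $L$. Hence $C=C'+L$, where $C':=C\cap E$ is not closed and, as a subset of $E$, falls under the first case. By Theorem 1(d), $\dim R_C=\dim R_{C'}+\dim L$.

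The set $A_C$ contains the unit sphere of $M$, and $(u,w)\mapsto(u+w)/\|u+w\|$ embeds $A_{C'}\times M$ in $A_C$. Thus $\dim A_C\geqslant\dim A_{C'}+\dim M$, whether or not $A_{C'}$ is empty. Adding, we get
$$\dim R_C+\dim A_C\geqslant\dim E-2+\dim L+\dim M=n-2.\qquad\square$$

In other words, the codimension of $A_C$ in the sphere is at most $d_C$. For bounded sets these bounds add up under intersection, with no assumption of general position.

**Theorem 10.** *If $C_1,\dots,C_r\subset\mathbb R^n$ are nonempty bounded e-convex sets, then*
$$\dim(A_{C_1}\cap\dots\cap A_{C_r})\geqslant n-1-(d_{C_1}+\dots+d_{C_r}).$$

**Proof.** Put $R_i:=R_{C_i}$ for $i\geqslant1$, $C_0:=B$ and $R_0:=\bigcap_{i\geqslant1}A_{C_i}$. For $i\geqslant0$, let $d_i:=\dim R_i+1$ and $g_i:=\sigma_{C_i}$. By Remark 8, for every $u\in S^{n-1}$ there is an $i\geqslant0$ with $\partial g_i(u)\subset R_i$.

After translations, $0\in\operatorname{ri}C_i$ for all $i$. Let $\pi_i$ be the orthogonal projection onto $E_i:=\operatorname{span}C_i$, and choose $\rho,T>0$ with $E_i\cap\rho B\subset C_i\subset TB$ for all $i$. Then $g_i(u)\geqslant\rho\|\pi_iu\|$. Moreover $\partial g_i(u)\subset R_i$ implies $0\notin\partial g_i(u)$, that is, $g_i(u)>0$.

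Take $(\rho/2,d_i)$-covers $\mathcal W_i$ of $R_i$ and points $c_{iW}\in W\cap R_i$. Apply Proposition 5 with $\Sigma=S^{n-1}$ and $G_i=\{g_i>0\}$. There is a $\kappa>0$ with $g_i\geqslant\kappa$ on $\Sigma_i$ for all $i$; fix $\delta<\kappa/(3T)$. If $\varphi_{iW}(u)>0$ and $u',x'$ are as in Proposition 5(b), then $c_{iW}-x'\in E_i$, whence
$$\langle c_{iW},u'\rangle\geqslant g_i(u')-\tfrac\rho2\|\pi_iu'\|\geqslant\tfrac12g_i(u').$$
Consequently $\langle c_{iW},u\rangle\geqslant\frac12(\kappa-T\delta)-T\delta>0$.

Lemma 6 therefore applies to $v:=\sum\varphi_{iW}c_{iW}$. The values of $v$ lie in finitely many subspaces of dimension at most $d_0+\dots+d_r$, so this sum is at least $n$. $\square$

**Remark 11.** The bound is attained for all defects $d_1,\dots,d_r$ with sum at most $n$. Put $d_0:=n-\sum_{i\geqslant1}d_i$ and, by Theorem 1(c), partition $S^{n-1}$ into sets $Z_0,\dots,Z_r$ with $\dim Z_i<d_i$. The sets $B\setminus Z_i$, $i\geqslant1$, are e-convex and their attainment sets intersect in $Z_0$. Theorem 10 then forces $\dim Z_i=d_i-1$ for all $i$. For $n\geqslant2$, closed halfspaces show that one cannot omit "not closed" in Theorem 9 or "bounded" in Theorem 10.

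For Hausdorff dimension the admissible region is a staircase.

**Theorem 12.** *Let $n\geqslant2$ and $s,t\in[0,n-1]$. There is an e-convex set $C\subset\mathbb R^n$ with $R_C$ and $A_C$ nonempty, $\dim_HR_C=s$ and $\dim_HA_C=t$ if and only if*
$$\lfloor s\rfloor+\lfloor t\rfloor\geqslant n-2.$$
*All these pairs are realized by sets whose closure is one fixed smooth, strictly convex body.*

**Proof.** Necessity follows from Theorems 9 and 1(e).

For sufficiency, let $h^a(X)$ be the infimum of $\sum_m(\operatorname{diam}X_m)^a$ over the countable covers $(X_m)$ of $X$. Given integers $k,l\geqslant0$ with $k+l=n-2$ and $j\geqslant1$, let $\mathcal U_{kj}$ consist of the convex bodies $K$ for which there are open sets $G_j,H_j\subset\mathbb R^n$ such that
$$h^{k+1/j}(G_j)<2^{-j},\qquad h^{l+1/j}(H_j)<2^{-j},$$
and such that $x\in G_j$ or $u\in H_j$ whenever $u\in S^{n-1}$ and $x\in F_K(u)$.

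The set $\mathcal U_{kj}$ is open for the Hausdorff metric, because the relation $x\in F_K(u)$ is closed in $(K,x,u)$. It contains every polytope of dimension $n$, since the unit normals at points outside the $k$-skeleton form finitely many spherical polytopes of dimension at most $l$. Smooth, strictly convex bodies form a residual set [17, Section 2.7]. By Baire's theorem one of them, $K$, belongs to every $\mathcal U_{kj}$. Its Gauss map $\nu:\operatorname{bd}K\to S^{n-1}$ is a homeomorphism.

Now choose $k\leqslant s$ and $l\leqslant t$ as above, and put $G:=\limsup G_j$ and $H:=\limsup H_j$. For $a>k$ we have $h^a(G_j)<2^{-j}$ for large $j$, so $h^a(G)=0$. Thus $\dim_HG\leqslant k$, and likewise $\dim_HH\leqslant l$. Every $x\in\operatorname{bd}K$ satisfies $x\in G$ or $\nu(x)\in H$.

Using two disjoint open pieces of $\operatorname{bd}K$, choose nonempty sets $X\subset\operatorname{bd}K$ and $Y\subset S^{n-1}\setminus\nu(X)$ with $\dim_HX=s$ and $\dim_HY=t$. Put
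$$R:=\big(X\cup(G\cap\operatorname{bd}K)\big)\setminus\nu^{-1}(Y),\qquad C:=K\setminus R.$$
As all boundary points of $K$ are exposed, $C$ is e-convex. Finally, $X\subset R_C\subset X\cup G$ and $Y\subset A_C\subset Y\cup H$. $\square$

Bounded open convex sets give equality in Theorem 9. Among bounded full-dimensional semialgebraic sets, all the other cases of equality come from polytopes.

**Theorem 13.** *Let $C$ be a bounded semialgebraic e-convex set with nonempty interior which is neither open nor closed. Then $\dim R_C+\dim A_C=n-2$ if and only if $C$ is a polytope deprived of all its faces of dimension at most $k$, for some $k\in\{0,\dots,n-2\}$.*

**Proof.** For such a polytope, $A_C$ consists of the unit normals to the faces of dimension greater than $k$, so $\dim A_C=n-2-k$.

Conversely, assume equality, and let $K:=\operatorname{cl}C$ and $k:=\dim R_C$. Both $R_C$ and $A_C$ are nonempty, so $0\leqslant k\leqslant n-2$. We use the elementary properties of semialgebraic dimension and stratification [2].

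Let $L$ be a linear subspace of dimension $n-k$. For a dense set of translates $E$ of $L$, the set $E\cap R_C$ is finite. Suppose that such an $E$ meets $\operatorname{int}K$. By the sum rule for normal cones, a vector of $L$ which attains its maximum over $K\cap E$ at a point of $C$ is the orthogonal projection of a vector of $\mathbb R_+A_C$. These projections form a semialgebraic set of dimension at most $n-1-k$. Hence a dense set of vectors of $L$ attain their maxima on $E\cap R_C$, and $K\cap E=\operatorname{co}(E\cap R_C)$ is a polytope.

A dense open part of $\operatorname{bd}K$ is a smooth hypersurface with finitely many components. Suppose that its second fundamental form is positive on a tangent vector $w$ at some point. Choose $L$ containing $w$ and the normal at that point. The translates of $L$ through nearby boundary points form an open set and meet $\operatorname{int}K$. Their intersections with $K$ have planar sections with a strictly convex boundary arc, which contradicts the preceding paragraph. So every component is flat, $\operatorname{bd}K$ lies in finitely many supporting hyperplanes, and $K$ is a polytope.

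By Remark 8, $R_C$ is a union of faces of dimension at most $k$. No $k$-dimensional face meets $C$, for its normal cone would give $\dim A_C\geqslant n-1-k$. $\square$

For $X\subset S^{n-1}$, let $\check H^q(X)$ be its reduced Čech cohomology with rational coefficients. It is the direct limit of the reduced cohomology groups of the open neighborhoods of $X$ [19].

**Theorem 14.** *If $C$ is a nonempty bounded e-convex set, then $\check H^q(A_C)=0$ for $0\leqslant q\leqslant n-2-d_C$. In particular, $A_C$ is connected if $d_C\leqslant n-2$.*

**Proof.** We may assume that $A_C\neq S^{n-1}$ and $1\leqslant d:=d_C\leqslant n-2$. Then $A_C\neq\emptyset$ by Theorem 9. Let $\Sigma\subset S^{n-1}\setminus A_C$ be nonempty and compact. The set $X:=\bigcup_{u\in\Sigma}F_C(u)$ is a compact subset of $R_C$. For $x\in X$ put
$$Q(x):=\operatorname{co}\{u\in\Sigma:x\in F_C(u)\},\qquad Q:=\bigcup_{x\in X}Q(x).$$
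By Carathéodory's theorem $Q$ is compact. If $w\in Q(x)$ is a combination, with positive weights, of vectors $u_j\in\Sigma$ with $x\in F_C(u_j)$, then $F_C(w)=\bigcap_jF_C(u_j)\subset R_C$. Thus $w\neq0$ and $\eta_C(w)=0$. So $\Sigma':=\{w/\|w\|:w\in Q\}$ is compact and $\Sigma\subset\Sigma'\subset S^{n-1}\setminus A_C$.

Let $G$ be an open neighborhood of $\Sigma'$ in $S^{n-1}$. We claim that the inclusion $\Sigma\to G$ factors, up to homotopy, through a polyhedron of dimension less than $d$.

Put $\widehat G:=\{\lambda w:\lambda>0,\ w\in G\}$ and take $\theta>0$ with $Q+\theta B\subset\widehat G$. There is an $\varepsilon>0$ such that, for every set $W$ of diameter less than $\varepsilon$ which meets $X$, the set
$$\{u\in\Sigma:\ F_C(u')\cap W\neq\emptyset\text{ for some }u'\text{ with }\|u'-u\|<\varepsilon\}$$
lies in $Q(x)+\theta B$ for some $x\in X$. Indeed, otherwise a sequence of offending sets $W_m$, with $\varepsilon_m\to0$, would shrink to a point $x\in X$. A limit of corresponding points $u_m\notin Q(x)+\theta B$ would be a $u\in\Sigma\setminus Q(x)$ with $x\in F_C(u)$, which is absurd.

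Apply Proposition 5 to the single function $\sigma_C$, an $(\varepsilon,d)$-cover of $X$ and $\delta=\varepsilon$. We obtain a partition of unity $\varphi=(\varphi_W)$ such that the sets $P_W:=\{\varphi_W>0\}$ have order at most $d$ and satisfy $\operatorname{co}P_W\subset\widehat G$. It maps $\Sigma$ into the nerve $\mathcal N$ of these sets, and $\dim\mathcal N<d$.

Define $b:\mathcal N\to\mathbb R^n$ by sending the barycenter of each simplex $\Delta$ to a point of $\bigcap_{W\in\Delta}P_W$ and extending affinely over the barycentric subdivision. The simplex of the subdivision given by a chain $\Delta_0\subset\dots\subset\Delta_m$ is mapped into $\operatorname{co}P_W$ for every $W\in\Delta_0$, so $b(\mathcal N)\subset\widehat G$. For $u\in\Sigma$, the point $\varphi(u)$ lies in such a simplex with $\Delta_m\subset\{W:u\in P_W\}$. Hence $u$ and $b(\varphi(u))$ lie in a common set $\operatorname{co}P_W$. The linear homotopy, projected radially to $G$, proves the claim.

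As $G$ was arbitrary, the restriction $\check H^j(\Sigma')\to\check H^j(\Sigma)$ vanishes for $j\geqslant d$. Take $j=n-2-q$. By Alexander duality [18], the inclusion $S^{n-1}\setminus\Sigma'\to S^{n-1}\setminus\Sigma$ induces zero on reduced rational homology in degree $q$, hence also on cohomology. The sets $S^{n-1}\setminus\Sigma$ are cofinal among the neighborhoods of $A_C$, so the direct limit is zero. $\square$

## 4. Attainment in the conjugate of an e-convex function

Let $f$ be a proper e-convex function on $\mathbb R^n$ and $M_f:=\operatorname{eco}(\operatorname{dom}f)$. By a theorem of [15], recalled in [10, Theorem 2], $f$ agrees with its lsc hull $\operatorname{cl}f$ on $M_f$. So the two functions differ exactly on
$$R_f:=\operatorname{dom}(\operatorname{cl}f)\setminus M_f.$$

**Definition 15.** The *defect* of $f$ is $d_f:=\dim R_f+1$. Its *attainment set* $A_f$ consists of the $u\in\mathbb R^n$ for which the supremum $f^*(u)=\sup_x\{\langle x,u\rangle-f(x)\}$ is attained.

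The maximizers of $\langle\cdot,u\rangle-\operatorname{cl}f$ form the set $\partial f^*(u)$. Therefore
$$u\notin A_f\quad\Leftrightarrow\quad\partial f^*(u)\subset R_f. \tag{3}$$

**Theorem 16.** *Let $f$ be proper and e-convex, and $u_0\in A_f\cap\operatorname{int}\operatorname{dom}f^*$. Then $\dim(A_f\cap\Omega)\geqslant n-d_f$ for every neighborhood $\Omega$ of $u_0$.*

**Proof.** Subtracting a linear function from $f$, we may assume that $u_0=0$. Put $g_1:=f^*$ and $g_0:=\frac12\|\cdot\|^2$. We may also assume that $\Omega$ is open and contained in $\operatorname{dom}g_1$. Let $d_0:=\dim(A_f\cap\Omega)$. By Theorem 1(b) there is a bounded open set $V\ni0$ with $\operatorname{cl}V\subset\Omega$ whose boundary $\Sigma$ satisfies $\dim(A_f\cap\Sigma)<d_0$. Choose $\rho,T>0$ with $\rho\leqslant\|u\|\leqslant T$ on $\Sigma$, a $(\rho/2,d_0)$-cover $\mathcal W_0$ of $A_f\cap\Sigma$, and points $c_{0W}\in W$.

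By (3) there is a $p\in\partial g_1(0)\setminus R_f$. The function $\gamma(u):=g_1(u)-g_1(0)-\langle p,u\rangle$ is nonnegative. If $\gamma(u)=0$, then $p\in\partial g_1(u)$, so $u\in A_f$. The compact set $Y:=\Sigma\setminus\bigcup\mathcal W_0$ misses $A_f$. Hence $\gamma>\kappa$ on $Y$ for some $\kappa>0$, and $\partial g_1(Y)$ is a bounded subset of $R_f$. Take a $(\kappa/(2T),d_f)$-cover $\mathcal W_1$ of this subset and points $c_{1W}\in W-p$.

Apply Proposition 5 with $G_0=\mathbb R^n$ and $G_1=\{u\in\Omega:\gamma(u)>\kappa\}$. Choose $\delta<\rho/2$ so small that $\Sigma_1+\delta B\subset G_1$ and $\delta\|x-p\|<\kappa/2$ for $x\in\bigcup\mathcal W_1$.

If $\varphi_{0W}(u)>0$, then $\|c_{0W}-u\|<\rho$, so $\langle c_{0W},u\rangle>0$. If $\varphi_{1W}(u)>0$ and $u',x'$ are as in Proposition 5(b), the subgradient inequality gives $\langle x'-p,u'\rangle\geqslant\gamma(u')>\kappa$. Hence
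$$\langle c_{1W},u\rangle\geqslant\langle x'-p,u'\rangle-\delta\|x'-p\|-\kappa/2>0.$$
Lemma 6, applied to $\sum\varphi_{iW}c_{iW}$, now yields $d_0+d_f\geqslant n$. $\square$

The next result does not assume attainment at $u_0$. Its hypothesis (4) is modeled on Schneider's notion of an extreme direction of several convex bodies (see [6]).

**Theorem 17.** *Let $f_1,\dots,f_r$ be proper e-convex functions and $u_0\in\bigcap_i\operatorname{int}\operatorname{dom}f_i^*$. Assume that for each $i$ there is a point $p_i$ such that $u_0\in\operatorname{ri}D_i$, where $D_i:=\partial(\operatorname{cl}f_i)(p_i)$. Assume also that the subspaces $E_i:=(D_i-u_0)^\perp$ satisfy*
$$\dim\sum_{i\in I}E_i\geqslant\sum_{i\in I}d_{f_i}\qquad\text{for all }I\subset\{1,\dots,r\}. \tag{4}$$
*Then $\dim(\Omega\cap A_{f_1}\cap\dots\cap A_{f_r})\geqslant n-\sum_id_{f_i}$ for every neighborhood $\Omega$ of $u_0$.*

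**Proof.** Replace $f_i$ by $f_i(\cdot+p_i)-\langle\cdot,u_0\rangle$ plus a suitable constant. Then $u_0=0$, and $g_i:=f_i^*$ is nonnegative with zero set $D_i$. Put $R_i:=R_{f_i}$ and $d_i:=d_{f_i}$, and add an index $0$ by setting
$$g_0:=\tfrac12\|\cdot\|^2,\qquad E_0:=\mathbb R^n,\qquad R_0:=\Omega\cap\bigcap_{i\geqslant1}A_{f_i},\qquad d_0:=n-\sum_{i\geqslant1}d_i.$$
By (4), $d_0\geqslant0$ and Theorem 2 applies to $E_0,\dots,E_r$. Suppose, contrary to the statement, that $\dim R_0<d_0$.

Choose a ball $\Sigma=\rho B$ in $\Omega\cap\bigcap_i\operatorname{int}\operatorname{dom}g_i$ within which the zero set of each $g_i$ coincides with $E_i^\perp$. Let $\pi_i$ be the orthogonal projection onto $E_i$. For $u\in\Sigma$ we have $g_i(u-\pi_iu)=0$, so the subgradient inequality gives
$$\langle\pi_ix,u\rangle\geqslant g_i(u)>0\qquad\text{if }u\in\Sigma\setminus E_i^\perp,\ x\in\partial g_i(u). \tag{5}$$

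Fix $m\geqslant1$ and take $(1/m,d_i)$-covers $\mathcal W_i$ of $R_i\cap\partial g_i(\Sigma)$. By (3), Proposition 5 applies with $G_i=\mathbb R^n$; take $\delta=1/m$. Choose $c_{iW}\in E_i$ at distance less than $1/m$ from $\pi_i(W)$, in such a way that every subfamily with at most $d_i$ members of each index $i$ is linearly independent. This is possible because, by Theorem 2, each of these finitely many conditions defines a nonempty Zariski open subset of $\prod_{i,W}E_i$.

Then $v_m:=\sum\varphi_{iW}c_{iW}$ has no zero on $\Sigma$. By Brouwer's theorem there is a point $u_m$ with
$$u_m=-\rho\,v_m(u_m)/\|v_m(u_m)\|.$$
Along a subsequence $u_m\to u_*$, with $\|u_*\|=\rho$, and so $\langle v_m(u_m),u_*\rangle<0$ for large $m$. Thus some vector $c_m=c_{iW}$ with $\varphi_{iW}(u_m)>0$ satisfies $\langle c_m,u_*\rangle<0$. We may assume that $i$ does not depend on $m$. Since $c_m\in E_i$, we have $u_*\notin E_i^\perp$.

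Proposition 5(b) provides $u_m'\to u_*$ and a bounded sequence $x_m'\in\partial g_i(u_m')$ with $\|c_m-\pi_ix_m'\|<2/m$. A cluster point $x_*$ of $(x_m')$ satisfies $x_*\in\partial g_i(u_*)$ and $\langle\pi_ix_*,u_*\rangle\leqslant0$. This contradicts (5). $\square$

**Corollary 18.** *Let $C$ be a nonempty bounded e-convex set and $u_0\in S^{n-1}$. Assume that $u_0\in A_C$, or that $u_0$ lies in a normal cone of $\operatorname{cl}C$ of dimension at most $n-d_C$. Then $\dim(A_C\cap\Omega)\geqslant n-1-d_C$ for every open neighborhood $\Omega$ of $u_0$ in $S^{n-1}$.*

**Proof.** We may assume that $d_C<n$. In the second case, move $u_0$ within $\Omega$ to the relative interior of the normal cone. Apply Theorem 16, or Theorem 17 with $r=1$, to the indicator function of $C$ and the open cone over $\Omega$. This shows that $(A_C\cap\Omega)\times\mathbb R$ has dimension at least $n-d_C$, and Theorem 1(d) finishes the proof. $\square$

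**Remark 19.** We do not know whether the conclusion of Theorem 17 holds, for $r\geqslant2$, at every common point of the sets $A_{f_i}\cap\operatorname{int}\operatorname{dom}f_i^*$ without the assumptions on the $D_i$.

We close with two applications to a convex body $K$. For $1\leqslant k\leqslant n-1$ put
$$K_k:=\{x\in K:\dim N(K,x)\leqslant n-k\}.$$
This set contains $\operatorname{int}K$ and is e-convex. Indeed, let $x\in K\setminus K_k$ and $0\neq u\in\operatorname{ri}N(K,x)$. Then $N(K,y)\supset N(K,x)$ for all $y\in F_K(u)$, so the open halfspace $\{\langle\cdot,u\rangle<\sigma_K(u)\}$ contains $K_k$ and excludes $x$.

By the theorem of Anderson and Klee [1], $K\setminus K_k$ has $\sigma$-finite $(k-1)$-dimensional Hausdorff measure. Hence $d_{K_k}\leqslant k$. The set $A_{K_k}$ consists of the unit vectors lying in a normal cone of dimension at most $n-k$. By results of Schneider [17, Theorems 2.2.9 and 4.5.3], its closure is the support of the area measure $S_k(K,\cdot)$.

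**Theorem 20.** *Let $K$ be a convex body, $1\leqslant k\leqslant n-1$ and $u_0\in S^{n-1}$. The following statements are equivalent:*

(i) *$u_0\in\operatorname{supp}S_k(K,\cdot)$.*

(ii) *For every e-convex set $C$ with $\operatorname{cl}C=K$ and $d_C\leqslant k$, each neighborhood of $u_0$ meets $A_C$ in a set of dimension at least $n-1-k$.*

(iii) *For every such set $C$, one has $u_0\in\operatorname{cl}A_C$.*

**Proof.** If (i) holds, every open neighborhood of $u_0$ contains a point of $A_{K_k}$. Corollary 18, applied to $C$ at that point, gives (ii). Clearly (ii) implies (iii). Taking $C=K_k$ in (iii) gives (i). $\square$

The *exposed $j$-skeleton* of a convex body is the union of its exposed faces of dimension at most $j$.

**Corollary 21.** *Let $X$ be the exposed $j$-skeleton of a convex body $P\subset\mathbb R^n$, with $0\leqslant j\leqslant n-2$. Then every nonempty relatively open subset of $X$ has topological dimension at least $j$, and $\check H^q(X)=0$ for $0\leqslant q<j$.*

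**Proof.** Assume that $0\in\operatorname{int}P$, let $K$ be the polar of $P$, and put $k:=n-1-j$. The nonzero normal cones of $K$ are the cones generated by the proper exposed faces of $P$. So radial projection is a homeomorphism from $X$ onto $A_{K_k}$. Since $d_{K_k}\leqslant k$, the assertions follow from Corollary 18 and Theorem 14. $\square$

## References

[1] R.D. Anderson, V.L. Klee, Convex functions and upper semi-continuous collections, Duke Math. J. 19 (1952) 349–357.

[2] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[3] G.R. Burton, The measure of the s-skeleton of a convex body, Mathematika 26 (1979) 290–301.

[4] W. Fenchel, A remark on convex sets and polarity, Comm. Sém. Math. Univ. Lund, Tome Supplémentaire (1952) 82–89.

[5] W. Fulton, B. Sturmfels, Intersection theory on toric varieties, Topology 36 (1997) 335–353.

[6] R. van Handel, S. Wang, On Minkowski's monotonicity problem, arXiv:2507.20082, 2025.

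[7] W. Hurewicz, H. Wallman, Dimension Theory, Princeton University Press, 1941.

[8] V. Klee, E. Maluta, C. Zanco, Basic properties of evenly convex sets, J. Convex Anal. 14 (2007) 137–148.

[9] D.G. Larman, C.A. Rogers, Paths in the one-skeleton of a convex body, Mathematika 17 (1970) 293–314.

[10] J.E. Martínez-Legaz, J. Vicente-Pérez, The e-support function of an e-convex set and conjugacy for e-convex functions, J. Math. Anal. Appl. 376 (2011) 602–612.

[11] S.M. Moffat, W.M. Moursi, X. Wang, Nearly convex sets: fine properties and domains or ranges of subdifferentials of convex functions, Math. Program. 160 (2016) 193–223.

[12] K. Morita, On the dimension of product spaces, Amer. J. Math. 75 (1953) 205–223.

[13] R. Rado, A theorem on independence relations, Quart. J. Math. 13 (1942) 83–89.

[14] R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[15] M.M.L. Rodríguez, J. Vicente-Pérez, On evenly convex functions, J. Convex Anal. 18 (2011) 721–736.

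[16] R. Schneider, On the skeletons of convex bodies, Bull. London Math. Soc. 10 (1978) 84–85.

[17] R. Schneider, Convex Bodies: The Brunn–Minkowski Theory, second ed., Cambridge University Press, 2014.

[18] E.H. Spanier, Algebraic Topology, McGraw-Hill, New York, 1966.

[19] E.H. Spanier, Tautness for Alexander–Spanier cohomology, Pacific J. Math. 75 (1978) 561–563.
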